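# SARSA(0) and V(0) Converge to a Feature-Independent Region, with Sharp Bounds on Its Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

With a linear approximator, SARSA(0) and V(0) are known to converge to a bounded region, but existing estimates of the region blow up as the features approach linear dependence. This paper shows that the learned values converge to a region which can be chosen independently of the features, and finds its worst-case size. For $d$ features the radius grows like $K^d$, where $K$ is a constant that bounds the error magnification of a fixed policy. For any number of features with condition number $\kappa$, the radius is of order $\kappa^{(K-1)/(K+1)}$. For V(0) the first bound is exact and the second is exact up to a factor depending only on $K$. Both growth rates are also attained by $\epsilon$-greedy SARSA(0).

## 1 Introduction

When the policy is fixed, linear TD(0) converges [1, 2], and its error is at most a constant times the smallest error that the features allow. In the stationary discounted case the constant is $1/\sqrt{1-\gamma^2}$ [3], whatever the features are. When the policy changes, the weights may oscillate forever [4]. Gordon [5] proved that trajectory-based SARSA(0) and V(0) nevertheless converge with probability 1 to a bounded region, and remarked that his estimate is too loose to say much about the learned values. The quality of the oscillating solution is one of the questions raised by Sutton [6].

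Later work obtains convergence to a point when the policy depends on the weights with a small Lipschitz constant [7, 8, 9], which excludes $\epsilon$-greedy policies. The closest result on the size of the region is due to Zhang, Tachet des Combes and Laroche [10]. They treat projected SARSA with a Lipschitz policy and small rewards, and their radius grows with the projection radius and with the inverse of the contraction rate. Gopalan and Thoppe [11] describe the $\epsilon$-greedy dynamics by a differential inclusion. The estimates in [5] and [10] both come from a Euclidean potential on the weights, and both blow up as the features approach linear dependence.

This paper removes that dependence, under the assumptions of [5], and replaces the unspecified region by one of the best possible worst-case radius. The answer is simplest when all the policies have the same value function. The fixed-policy constant is then paid once per feature, so that $1/\sqrt{1-\gamma^2}$ becomes $(1-\gamma^2)^{-d/2}$. A second bound does not involve $d$ and has the best possible exponent of the condition number.

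As in [5], the policy changes only between trajectories and the results are asymptotic. They concern the learned values, not the reward earned by the greedy policy.

## 2 The algorithms

Consider a finite Markov decision process with a terminal state, a fixed initial distribution, rewards of finite variance, and a discount $\gamma\in[0,1]$. Every policy is assumed to terminate with probability 1. To treat both algorithms at once, let the set $Z$ of *nodes* consist of the states for V(0) and of the state-action pairs for SARSA(0).

The estimated values are $Xw$, where $w\in\mathbb R^d$ and the matrix $X$, with rows $x(z)^{\mathrm T}$, has rank $d$. Features vanish at termination. During trajectory $t$, a transition from $z$ to $z'$ with reward $r$ produces the increment
$$\alpha_t\,\big(r+\gamma\,x(z')^{\mathrm T}w-x(z)^{\mathrm T}w\big)\,x(z).$$
Increments may be applied at once or accumulated until the trajectory ends. The learning rates are deterministic and positive, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. We write $w_t$ for the weights at the start of trajectory $t$.

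Trajectory $t$ follows a stationary policy $\pi_t$, chosen from a compact set $\Pi$ by any rule that depends only on the past. Each policy in $\Pi$ reaches each node with positive probability. This covers the $\epsilon$-greedy policies used for SARSA(0) in [5], and the arbitrary finite sets of policies allowed there for V(0).

For $\pi\in\Pi$, let $T_\pi$ be the substochastic transition matrix on $Z$, let $r_\pi$ be the expected rewards, and let $v_\pi=(I-\gamma T_\pi)^{-1}r_\pi$ be the true values. Let $\mu_\pi$ be the expected numbers of visits per trajectory, and $D_\pi=\mathrm{diag}(\mu_\pi)$.

We measure errors with the inner product $\langle u,v\rangle=\sum_z\nu(z)u(z)v(z)$ and its norm $\|\cdot\|$, for any fixed positive weights $\nu$. The Euclidean norm is $|\cdot|$. Fix a target $q\in\mathbb R^Z$, such as the optimal value function, and numbers with
$$\min_w\|Xw-q\|\le R_0,\qquad \max_{\pi\in\Pi}\|v_\pi-q\|\le\Delta,\qquad \frac{\max_{|w|=1}\|Xw\|}{\min_{|w|=1}\|Xw\|}\le\kappa .$$

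Let $U\subseteq\mathbb R^Z$ be a subspace containing $q$, the columns of $X$, and every $v_\pi$. Define $G_\pi:U\to U$ by $\langle u,G_\pi v\rangle=u^{\mathrm T}D_\pi(I-\gamma T_\pi)v$. Let $K>1$ satisfy
$$\|v\|\,\|G_\pi v\|\le K\,\langle v,G_\pi v\rangle\qquad(v\in U,\ \pi\in\Pi),\tag{1}$$
and put
$$\phi=\arccos\frac1K,\qquad \eta=\frac{K-1}{K+1}=\tan^2\frac\phi2 .$$
Condition (1) says that $G_\pi$ turns no vector by more than $\phi$. This is the operator angle of Gustafson [12].

By Lemma 2 below, a finite $K$ always exists. For $U=\mathbb R^Z$ it does not involve the features, and it remains valid for every smaller $U$. If $0<\gamma<1$ and $\nu\le\mu_\pi\le C\nu$ for all $\pi$, Lemma 3 gives
$$K=\frac{\chi+1}{2\sqrt\chi},\qquad \eta=\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^2,\qquad\text{where }\ \chi=C\,\frac{1+\gamma}{1-\gamma}.$$
For $C=1$ this is $K=1/\sqrt{1-\gamma^2}$.

In general $K$ bounds the error magnification of a fixed policy. At the TD fixed point $w_\pi$, the error $v=Xw_\pi-v_\pi$ has $G_\pi v$ orthogonal to the features. So $\langle v,G_\pi v\rangle=\langle Xw-v_\pi,G_\pi v\rangle$ for every $w$, and (1) gives $\|v\|\le K\min_w\|Xw-v_\pi\|$.

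## 3 The result

A poorly conditioned approximator learns different components of the value function at very different speeds. The Euclidean norm of the weights controls the slowest component well and the faster ones badly. We therefore use a family of potentials, each of which discounts the components below a given speed, and examine the limit point at which a potential is largest. A sharp cutoff gives the bound in terms of $d$. A smooth cutoff, placed at the worst speed, gives the bound in terms of $\kappa$.

**Theorem 1** *Define $R_1,R_2,\ldots\ge0$ by*
$$R_j^2=R_{j-1}^2+\big(R_{j-1}\tan\phi+K\Delta\big)^2 .\tag{2}$$
*For both SARSA(0) and V(0), with probability 1,*
$$\limsup_{t\to\infty}\|Xw_t-q\|\ \le\ \min\Big\{\,R_d,\ \ 2\Big(K+\frac2\eta\Big)\kappa^{\eta}\,(R_0+\Delta)\Big\}.$$

Expanding (2) gives $R_j\le K(R_{j-1}+\Delta)$. So $R_d\le K^d(R_0+d\Delta)$, and $R_d=K^dR_0$ when $\Delta=0$. Because $X$ has full rank, the theorem contains Theorem 1 of [5]. With $q=0$ and $U=\mathbb R^Z$, it shows that for every feature matrix the learned values converge to the same ball, of radius $|Z|K^{|Z|}\max_\pi\|v_\pi\|$.

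PROOF: Put $Y_t=Xw_t-q$ and $e_\pi=v_\pi-q$. Let $X^*:U\to\mathbb R^d$ be the adjoint of $X$, and let $\Lambda=XX^*$. By Lemma 2, with probability 1 the sequence $Y_t$ is bounded and
$$Y_{t+1}=Y_t-\alpha_t\Lambda G_{\pi_t}(Y_t-e_{\pi_t})+\xi_t,\tag{3}$$
where $\sum_t\xi_t$ converges. Fix such an outcome, and let $L$ be the compact set of limit points of $Y_t$.

Let $\lambda_1<\dots<\lambda_k$ be the distinct positive eigenvalues of $\Lambda$. Then $k\le d$ and $\lambda_k\le\kappa^2\lambda_1$. Moving a constant from $\Lambda$ to $\alpha_t$, we may assume $\lambda_1=1$. Write $y=y_0+y_1+\dots+y_k$, with $y_0$ in the kernel of $\Lambda$ and $y_i$ in the eigenspace of $\lambda_i$. The kernel is the orthogonal complement of the features, so $\|y_0\|\le R_0$ on $L$.

*A condition at a maximum.* Suppose a differentiable function $J$ attains its maximum over $L$ at $\bar y$. Suppose $p\ne0$ is a positive multiple of $\Lambda\nabla J(\bar y)$, and put $\hat p=p/\|p\|$. Define
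$$h(v)=\cos\phi\,\langle\hat p,v\rangle-\sin\phi\,\big\|v-\langle\hat p,v\rangle\hat p\big\|=\|v\|\cos\big(\angle(p,v)+\phi\big).$$
Lemma 1 gives a policy $\pi$ with $\langle p,G_\pi(\bar y-e_\pi)\rangle\le0$. If $h(v)>0$, then $\angle(p,v)+\phi$ is less than a right angle, and (1) forces $\langle p,G_\pi v\rangle>0$. Hence $h(\bar y-e_\pi)\le0$. The function $h$ is 1-Lipschitz by the Cauchy–Schwarz inequality, so
$$h(\bar y)\le\max_\pi\|e_\pi\|.\tag{4}$$

*The first bound.* We show by induction that $\|y_0+\dots+y_j\|\le R_j$ on $L$. This holds for $j=0$. For $j\ge1$, let $\bar y$ maximize
$$J_j(y)=\sum_{i\ge j}\|y_i\|^2/\lambda_i$$
over $L$, and take $p=\frac12\Lambda\nabla J_j(\bar y)=\sum_{i\ge j}\bar y_i$. If $p\neq0$, then (4) gives $\cos\phi\,\|p\|-\sin\phi\,\|\bar y-p\|\le\Delta$. The induction hypothesis gives $\|\bar y-p\|\le R_{j-1}$. So, whether or not $p=0$, every $y\in L$ satisfies
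$$\|y_j\|^2\le\lambda_jJ_j(y)\le\lambda_jJ_j(\bar y)\le\|p\|^2\le(R_{j-1}\tan\phi+K\Delta)^2 .\tag{5}$$
By (2), this completes the induction. Thus $\|y\|\le R_k\le R_d$ on $L$.

*The second bound.* Let $\Delta'=R_0+\Delta$. If $\Delta'=0$ the first bound suffices, so assume $\Delta'>0$. Replace $q$ by its projection onto the span of the features, which moves it by at most $R_0$. Now $y_0=0$ on $L$ and $\|e_\pi\|\le\Delta'$. For $0<\sigma\le1$ define
$$N_\sigma(y)=\sum_{i\ge1}\frac{\|y_i\|^2}{1+\sigma\lambda_i},\qquad b(\sigma)=\Delta'\Big[\Big(K+\frac2\eta\Big)\sigma^{-\eta/2}-\frac2\eta\Big].$$
(The form $N_\sigma$ is a version of Peetre's functional from interpolation theory [13].) We claim that $N_\sigma(y)\le b(\sigma)^2$ for all $y\in L$ and all such $\sigma$.

For $\sigma=1$ this follows from (5) with $j=1$, which now gives $N_1\le J_1\le(K\Delta')^2=b(1)^2$. As $\sigma\to0$, the ratio $N_\sigma(y)/b(\sigma)^2$ tends to 0 uniformly on $L$. So if the claim fails, the ratio attains a maximum greater than 1 at some $y\in L$ and $\sigma\in(0,1)$. At this point put
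$$p=\frac\sigma2\Lambda\nabla N_\sigma(y)=\sum_{i\ge1}\frac{\sigma\lambda_i}{1+\sigma\lambda_i}\,y_i\ne0,\qquad \tilde\eta=-\frac{2\sigma b'(\sigma)}{b(\sigma)}=\eta+\frac{2\Delta'}{b(\sigma)} .$$
Direct computation gives
$$N_\sigma(y)=\langle y,y-p\rangle,\qquad -\sigma\,\partial_\sigma N_\sigma(y)=\langle p,y-p\rangle<N_\sigma(y).$$
The derivative of the ratio in $\sigma$ vanishes, which means that $\langle p,y-p\rangle=\tilde\eta\,\langle y,y-p\rangle$. Therefore $\tilde\eta<1$ and
$$(1+\tilde\eta)\langle p,y\rangle=\|p\|^2+\tilde\eta\|y\|^2\ge2\sqrt{\tilde\eta}\,\|p\|\,\|y\| .$$
With $\tilde\phi=2\arctan\sqrt{\tilde\eta}$, this says $\cos\angle(p,y)\ge\sin\tilde\phi$. So $h(y)\ge\|y\|\sin(\tilde\phi-\phi)$. Since $\eta<\tilde\eta<1$,
$$\sin(\tilde\phi-\phi)=\frac{2(\sqrt{\tilde\eta}-\sqrt\eta)(1+\sqrt{\eta\tilde\eta})}{(1+\eta)(1+\tilde\eta)}\ge\sqrt{\tilde\eta}-\sqrt\eta\ge\frac{\tilde\eta-\eta}2=\frac{\Delta'}{b(\sigma)} .$$
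But $\|y\|^2\ge N_\sigma(y)>b(\sigma)^2$, so $h(y)>\Delta'$. As $y$ maximizes $N_\sigma$ over $L$, this contradicts (4) and proves the claim.

Taking $\sigma=\kappa^{-2}$ gives $\|y\|^2\le2N_\sigma(y)\le2b(\kappa^{-2})^2$ on $L$. The distance to the original $q$ is therefore at most $R_0+\sqrt2\,(K+2/\eta)\kappa^\eta\Delta'$. This implies the second bound, because $K+2/\eta\ge3$. $\square$

The proof shows that $d$ can be replaced by the number $k$ of distinct singular values of the features. For orthonormal features the radius is just $R_1$.

The first lemma is a form of the invariance of limit sets in stochastic approximation [14]. We give a direct proof.

**Lemma 1** *Let $\mathcal F$ be a compact set of affine maps of a Euclidean space. Suppose the sequence $x_{t+1}=x_t+\alpha_tF_t(x_t)+\xi_t$ is bounded, where $F_t\in\mathcal F$, $0<\alpha_t\to0$, $\sum_t\alpha_t=\infty$, and $\sum_t\xi_t$ converges. If a differentiable $J$ attains its maximum over the limit points at $\bar x$, then $\langle\nabla J(\bar x),F(\bar x)\rangle\ge0$ for some $F\in\mathcal F$.*

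PROOF: Otherwise there is a $\delta>0$ such that $\langle\nabla J(\bar x),F(x)\rangle\le-\delta$ whenever $F\in\mathcal F$ and $\|x-\bar x\|\le\delta$. Let $M>0$ bound $\|F_t(x_t)\|$, and take $0<\tau<\delta/M$. Choose $s_n<t_n$, both tending to infinity, with $x_{t_n}\to\bar x$ and $\sum_{s_n\le t<t_n}\alpha_t\to\tau$.

For $s_n\le t\le t_n$ we have $\|x_t-\bar x\|\le M\tau+o(1)$, uniformly in $t$. So any limit point $x'$ of $x_{s_n}$ satisfies $\|x'-\bar x\|\le M\tau$ and $\langle\nabla J(\bar x),x'-\bar x\rangle\ge\delta\tau$. Hence $J(x')\ge J(\bar x)+\delta\tau-o(\tau)$, which is impossible for small $\tau$. $\square$

The next lemma collects facts from [1] and [5] in the form that we need.

**Lemma 2** *The matrices $D_\pi(I-\gamma T_\pi)$ are positive definite, uniformly over $\Pi$, so a finite $K$ exists. Define $\zeta_t$ by*
$$w_{t+1}=w_t-\alpha_tX^*G_{\pi_t}(Xw_t-v_{\pi_t})+\zeta_t ,$$
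*and let $E_t$ denote expectation given the past and $\pi_t$. There is a constant $M$ such that, whenever $\alpha_t$ is below a fixed threshold,*
$$|E_t\zeta_t|\le M\alpha_t^2(1+|w_t|),\qquad E_t|\zeta_t|^2\le M\alpha_t^2(1+|w_t|^2).\tag{6}$$
*With probability 1, $w_t$ is bounded and $\sum_t\zeta_t$ converges.*

PROOF: Write $\|\cdot\|_\pi$ for the $\mu_\pi$-weighted norm. Since $\mu_\pi^{\mathrm T}T_\pi\le\mu_\pi^{\mathrm T}$, Jensen's inequality gives $\|T_\pi v\|_\pi\le\|v\|_\pi$. For $v\ne0$ and $g=(I-\gamma T_\pi)v$ we thus have $\|v-g\|_\pi\le\|v\|_\pi$, that is, $2v^{\mathrm T}D_\pi g\ge\|g\|_\pi^2>0$. Uniformity follows from compactness.

The accumulated update has mean $\alpha_tX^{\mathrm T}D_\pi(r_\pi-(I-\gamma T_\pi)Xw_t)$ with $\pi=\pi_t$, and this equals $-\alpha_tX^*G_\pi(Xw_t-v_\pi)$. Let the trajectory have length $n$ and rewards $r_i$, and put $S=\sum_{i\le n}(|r_i|+|w_t|)$. For some constant $c$, each increment has norm at most $c\alpha_t(|r_i|+|w|)$ and is $c\alpha_t$-Lipschitz in $w$. By induction, the weights move by at most $c\alpha_tS(1+c\alpha_t)^n$ during the trajectory. So the immediate and accumulated updates differ by at most $nc^2\alpha_t^2S(1+c\alpha_t)^n$.

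The length $n$ has a geometric tail, uniformly over the compact set $\Pi$. Given the states and actions, $S^2$ has mean $O(n^2(1+|w_t|^2))$. These estimates prove (6).

Now take Gordon's potential $H(w)=\max(0,|w|-c_0)^2$, whose gradient is Lipschitz. For large $c_0$, positive definiteness makes the inner product of $\nabla H$ with every mean update nonpositive. So (6) gives, for some $M'$ and all large $t$,
$$E_t[1+H(w_{t+1})]\le(1+M'\alpha_t^2)(1+H(w_t)).$$
Dividing by $\prod_{s\le t}(1+M'\alpha_s^2)$ produces a nonnegative supermartingale, so $w_t$ is bounded with probability 1. By (6), the conditional means of $\zeta_t$ are then absolutely summable and the conditional variances are summable. The martingale convergence theorem shows that $\sum_t\zeta_t$ converges. $\square$

The third lemma is a variant of the Kantorovich inequality. By the first line of the previous proof, it applies with $\beta=\gamma$ whenever $0<\gamma<1$.

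**Lemma 3** *Suppose $\nu\le\mu_\pi\le C\nu$ and $\|\gamma T_\pi v\|_\pi\le\beta\|v\|_\pi$ for all $\pi$ and $v$, where $0<\beta<1$. Then (1) holds on $\mathbb R^Z$ with $K=(\chi+1)/(2\sqrt\chi)$, where $\chi=C(1+\beta)/(1-\beta)$.*

PROOF: Put $a=1-\beta$, $b=C(1+\beta)$, and $\ell=(b-a)/(2\beta)\ge C$. For real $g$ and $v$, the expression
$$\ell\,[(g-v)^2-\beta^2v^2]-(mg-av)(mg-bv)/m$$
is concave in $m>0$. It equals $(\ell-1)(g-av)^2$ at $m=1$ and $(\ell-C)(g-(1+\beta)v)^2$ at $m=C$. So it is nonnegative on $[1,C]$.

Apply this at each node with $g=(I-\gamma T_\pi)v$ and $m=\mu_\pi/\nu$, so that $mg=G_\pi v$. Multiply by $\mu_\pi$ and sum. The bracketed terms have a nonpositive sum, so $\langle G_\pi v-av,G_\pi v-bv\rangle\le0$. Hence
$$(a+b)\langle v,G_\pi v\rangle\ge\|G_\pi v\|^2+ab\|v\|^2\ge2\sqrt{ab}\,\|v\|\,\|G_\pi v\|.\qquad\square$$

## 4 The examples

When $\Delta=0$, the fixed point of every policy lies within $KR_0$ of $q$. One might hope that the iterates stay about as close. They need not, because each feature in turn can magnify the error left by all the slower ones.

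**Theorem 2** *Fix $K>1$.*

*(a) Let $d\ge1$, $R_0\ge0$, $\Delta\ge0$, and $R<R_d$. There is an instance of V(0) with these parameters, with $\gamma=1$, $\Pi$ finite and $U=\mathbb R^Z$, that has the following property. For every admissible sequence of learning rates, some deterministic schedule of policies gives $\limsup_t\|Xw_t-q\|>R$ with probability 1, from every $w_0$.*

*(b) Let $\kappa>1$, $R_0>0$, $\Delta=0$, and $R<\sqrt{1-\eta}\,\kappa^\eta R_0$. The same conclusion holds for an instance with these parameters and some finite number of features.*

*(c) Let $R_0>0$, $\Delta=0$, and $0<\epsilon<1-\sin\phi$. The examples in (a) and (b) have counterparts for $\epsilon$-greedy SARSA(0), with two more features, with $q=Q^*$, and with $U$ the span of $q$ and the features. For a suitable $w_0$, they satisfy $\limsup_t\|Xw_t-q\|>R$ with probability at least $1/2$ whenever $\sum_t\alpha_t^2$ is small enough.*

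So $R_d$ is the exact worst-case radius for V(0), and the exponent $\eta$ is exact for both algorithms. For $\epsilon$-greedy SARSA(0) with $\epsilon$ as in (c), $\Delta=0$ and $d\ge3$, the worst-case radius lies between $K^{d-2}R_0$ and $K^dR_0$.

PROOF: Put $\beta=\sin\phi$. On $\mathbb R^{d+1}$, with standard basis $u_0,\dots,u_d$, consider the model system
$$\dot y=-\Lambda\,(I-B(\tau))\,(y-e(\tau)),\qquad |B(\tau)|\le\beta,\quad|e(\tau)|\le\Delta .\tag{7}$$
Here $|B|$ is the operator norm, $\Lambda=\mathrm{diag}(0,\lambda_1,\dots,\lambda_d)$ with $0<\lambda_1\le\dots\le\lambda_d$, and the coordinate $y_0$ is frozen at $R_0$. The difference $z$ of two solutions satisfies
$$\frac{d}{d\tau}|z|_*^2\le-2(1-\beta)|z|^2,\qquad\text{where }\ |z|_*^2=\sum_{j\ge1}z_j^2/\lambda_j .\tag{8}$$
Lemma 4 supplies $\Lambda$, Lipschitz controls $B$ and $e$ of some period $\Theta$, and a $\Theta$-periodic solution $y^*$ with $\max|y^*|>R$. We build decision processes that follow $y^*$.

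*Parts (a) and (b).* Use $m$ actions, and let $B_i=B(i\Theta/m)$ and $e_i=e(i\Theta/m)$. Lemma 5, applied to the matrices $B_i/\beta$ with accuracy $\delta$, gives a state space with a distribution $\nu$, an isometry $W$, and transition matrices $P_i$. Trajectories start from $\nu$. After action $i$ the process terminates with probability $1-\beta$, and otherwise moves according to $P_i$.

Let $q=-R_0Wu_0$, let the features be $\sqrt{\lambda_j}\,Wu_j$ for $1\le j\le d$, and let action $i$ have reward vector $(I-\beta P_i)(q+We_i)$. Let $\Pi$ consist of the $m$ policies that always take the same action. Policy $i$ has values $q+We_i$ and visitation vector $\nu/(1-\beta)$. Rescaling $\nu$ does not affect (1), so Lemma 3 with $C=1$ gives (1) with the constant $1/\sqrt{1-\beta^2}=K$. The instance therefore has the required parameters.

Write $Xw_t-q=WY_t$, $a_t=\alpha_t/(1-\beta)$, and $\tilde B_i=\beta W^*P_iW$. Then $|\tilde B_i|\le\beta$, and under policy $i$ Lemma 2 gives
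$$Y_{t+1}=Y_t-a_t\Lambda(I-\tilde B_i)(Y_t-e_i)+\xi_t ,$$
where $\sum_t\xi_t$ converges with probability 1. Put $\tau_t=\sum_{s<t}a_s$. On trajectory $t$, choose the $i$ for which $i\Theta/m$ is nearest to $\tau_t$ modulo $\Theta$. Since $\dot y^*$ is Lipschitz, $z_t=Y_t-y^*(\tau_t)$ obeys
$$z_{t+1}=z_t-a_t\Lambda\big((I-\tilde B_i)z_t+o_t\big)+\xi_t+O(a_t^2),\qquad |o_t|\le\delta'=O(\delta+1/m).$$
By Lemma 1, a limit point $\bar z$ that maximizes $|z|_*^2$ has $|\bar z|\le\delta'/(1-\beta)$. So every limit point has norm at most $\sqrt{\lambda_d/\lambda_1}\,\delta'/(1-\beta)$. Also $\tau_t\to\infty$ with increments tending to 0. For small $\delta'$ it follows that $\limsup_t|Y_t|>R$.

*Part (c).* Here $e=0$, and the schedule must be produced by the greedy rule itself. The two extra features will serve as a clock. Since the inequalities on $R$ are strict, we may start from slightly smaller $K$, $R_0$ and $\kappa$. It is therefore enough to build an instance whose parameters are arbitrarily close to those of the model system.

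Add to (7) a frozen coordinate $y_{-1}=\iota$, with $\iota>0$ small, and two coordinates $c\in\mathbb R^2$ with rate $\lambda_1$. Put $n(\theta)=(\cos\theta,\sin\theta)$, and choose an acute angle $\omega$ with $\lambda_1\tan\omega=2\pi/\Theta$. Let $\hat B(\theta)$ act as $B(\Theta\theta/2\pi)$ on the old coordinates, and as $(y_{-1},c)\mapsto(0,\beta y_{-1}n(\theta+\omega))$ on the new ones. Then $|\hat B|\le\beta$. For $c=|c|\,n(\theta)\ne0$, consider the autonomous system
$$\dot y=F(y)=-\Lambda(I-\hat B(\theta))\,y .$$
Put $c^*=\beta\iota\cos\omega$, and let $z$ be the old coordinates minus $y^*(\Theta\theta/2\pi)$. The system becomes
$$\frac{d|c|}{d\tau}=\lambda_1(c^*-|c|),\qquad\dot\theta=\frac{2\pi}\Theta\,\frac{c^*}{|c|},\qquad \dot z=-\Lambda(I-B)z+\Big(1-\frac{c^*}{|c|}\Big)\dot y^* ,$$
with $B$ and $\dot y^*$ evaluated at $\Theta\theta/2\pi$.

Keeping the frozen coordinates fixed, let $N$ be the compact set where $c^*/2\le|c|\le3c^*/2$ and $|z|\le1$. Uniformly over solutions starting in $N$, we have $|c|\to c^*$, $\theta\to\infty$, and, by (8), $z\to0$. So there are $\bar\tau$ and $R'>R$ such that each of these solutions has norm at least $R'$ at some time before $\bar\tau$, and lies in the interior of $N$ at time $\bar\tau$. Let $N'$ be a compact neighborhood of these solution arcs on which $c\ne0$. The field $F$ is Lipschitz on $N'$.

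The discrete Gronwall inequality now gives a $\delta_0>0$ with the following property. Suppose that $Y_0\in N$, $\sum_ta_t=\infty$, and
$$Y_{t+1}=Y_t+a_t\big(F(Y_t)+o_t\big)+\xi_t,\qquad a_t,\ |o_t|,\ \Big|\sum_{s\le t}\xi_s\Big|\ \le\ \delta_0,\tag{9}$$
for all $t$ before the first exit from $N'$. Then $Y_t$ follows the solution from $Y_0$ closely enough to stay in $N'$, to exceed norm $(R+R')/2$, and to be back in $N$ when the sum of the $a_t$ first exceeds $\bar\tau$. Repeating the argument from that time on shows that $Y_t$ never leaves $N'$ and that $\limsup_t|Y_t|>R$.

To realize (9), use actions $\pm1,\dots,\pm m$ with $m\ge3$. Apply Lemma 5, with accuracy $\delta$, to the matrices $M_{\pm i}=\pm\hat B(2\pi i/m)/\beta$. Trajectories start from $\nu$. After action $a$ they continue according to $P_a$ with probability $\rho=\beta/(1-\epsilon)<1$, and otherwise terminate. Let $q=-W(R_0u_0+\iota u_{-1})$, and give action $a$ the reward vector $(I-\rho P_a)q$. Every policy then has action values $Q(s,a)=q(s)$, so $q=Q^*$ and $\Delta=0$.

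Put $n_i=n(2\pi i/m)$ and $n_{-i}=0$, and define
$$(W'y)(s,a)=(Wy)(s)+\delta\,c^{\mathrm T}n_a .$$
For each of the $d+2$ moving coordinates, with basis vector $u$ and rate $\lambda$, take the feature $\sqrt\lambda\,W'u$. Then $Xw_t-q=W'Y_t$. Give the node $(s,a)$ weight $\nu(s)/2m$. Since $\sum_an_a=0$, we have $|y|\le\|W'y\|\le(1+\delta)|y|$.

With ties broken in a fixed order, the greedy action $a$ is the same in every state, so we take $\Pi$ to be the corresponding $2m$ policies. If $c\ne0$, the greedy action is an $i>0$ with $2\pi i/m$ within $\pi/m$ of $\theta$. The policy with greedy action $a$ visits $(s,a')$ an expected $\nu(s)\Pr(a')/(1-\rho)$ times. The exploratory actions cancel in pairs, so $\rho\sum_{a'}\Pr(a')M_{a'}=\beta M_a$. For this policy, therefore,
$$W'^{\mathrm T}D_\pi(I-T_\pi)W'=\frac{I-\beta M_a+O(\delta)}{1-\rho},$$
where the implied constant does not depend on $m$.

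The matrix $I-\beta M_a$ turns vectors by at most $\phi$. So (1) holds on the range of $W'$, and hence on $U$, with constant $K+O(\delta)$. The approximation error is at most $\sqrt{R_0^2+\iota^2}$, and the condition number is at most $(1+\delta)\sqrt{\lambda_d/\lambda_1}$.

The same identity shows that $Y_t$ obeys the recursion in (9), with $a_t=\alpha_t/(1-\rho)$ and $o_t=O(\delta+1/m)$ on $N'$. Choose $\delta$ and $m$ so that $|o_t|\le\delta_0$, and choose $w_0$ so that $Y_0\in N$. Apply (6) and Doob's inequality to the noise stopped at the first exit from $N'$. If $\sum_t\alpha_t^2$ is small enough, the remaining inequalities in (9) hold with probability at least $1/2$. $\square$

The next lemma uses widely separated time scales for (a), as do the lower bounds on gradient path lengths in [15]. For (b) it uses a self-similar solution, a device familiar from blow-up examples for parabolic systems [16].

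**Lemma 4** *In cases (a) and (b) of Theorem 2, there are a matrix $\Lambda$ and Lipschitz periodic controls for which (7) has a solution $y^*$ of the same period with $\max|y^*|>R$. In case (b), $\lambda_d\le\kappa^2\lambda_1$.*

PROOF: It suffices to find piecewise continuous controls that take $R_0u_0$ to a point of norm greater than $R$ in finite time. To see this, approximate such controls in $L^1$ by Lipschitz ones that obey the same bounds and vanish at both ends. Append a rest interval with $B=0$ and $e=0$, and repeat periodically. By (8), the period map is an affine contraction. As the rest grows longer, this map and its fixed point tend to $R_0u_0$. So for a long rest the periodic solution exceeds $R$.

*Case (a).* We add one coordinate at a time. Suppose that, using coordinates $0,\dots,j-1$, we have reached the point $r\hat y$ with $|\hat y|=1$. (If $r=0$, take $\hat y=u_0$.) Extending the controls by zero keeps $y_j=0$ up to this time. Now apply, for a time $s/\lambda_j$, the controls
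$$B=\beta\,u_j(\cos\phi\;\hat y+\sin\phi\;u_j)^{\mathrm T},\qquad e=\Delta(\cos\phi\;u_j-\sin\phi\;\hat y).$$
Measure time in units of $1/\lambda_j$, and let $\lambda_j\to\infty$ with $s$ fixed. In the limit the earlier coordinates do not move, and
$$\dot y_j=-\cos^2\!\phi\;\big(y_j-r\tan\phi-K\Delta\big).$$
Taking first $s$ and then $\lambda_j$ large, we bring $|y|^2$ arbitrarily close to $r^2+(r\tan\phi+K\Delta)^2$. By induction and (2), we can come arbitrarily close to $R_d$.

*Case (b).* By scaling, assume $R_0=1$. For $1\le\lambda\le\kappa^2$ and $s\ge0$, define
$$\mathsf y(\lambda,s)=A\lambda^{\eta/2}(1-\eta+\lambda s)\,e^{-\lambda s/2},\qquad \mathsf f(\lambda,s)=\frac{2A}{1+\eta}\,\lambda^{\eta/2}\,\lambda s\,e^{-\lambda s/2},$$
where $A^2=\eta/(1-\eta)$. Using $\cos\phi=(1-\eta)/(1+\eta)$ and $\beta^2=4\eta/(1+\eta)^2$, differentiation gives
$$2\cos\phi\;\partial_s\mathsf y=\lambda(\mathsf y-\mathsf f),\qquad \frac{\beta^2\mathsf y^2-\mathsf f^2}\lambda=\beta^2\,\partial_\lambda\big[\lambda^\eta(1-\eta+\lambda s)e^{-\lambda s}\big].\tag{10}$$
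Let $\int$ denote integration over $[1,\kappa^2]$ against $d\lambda/\lambda$. Since $(1-\eta+s)e^{-s}\le e^{-\eta}$, the second identity gives
$$\int\mathsf f^2\le\beta^2\Big(e^{-\eta}+\int\mathsf y^2\Big).\tag{11}$$
Also $\int\mathsf y^2\to0$ as $s\to\infty$, while at $s=0$
$$1+\int\mathsf y^2=1+(1-\eta)(\kappa^{2\eta}-1)\ge(1-\eta)\kappa^{2\eta}.$$

Fix a large $s_0$. Approximate these integrals, uniformly for $0\le s\le s_0$, by Riemann sums with nodes $\lambda_j\in[1,\kappa^2]$ and weights $m_j>0$. Set $y_0=1$, $f_0=0$, $y_j=\sqrt{m_j}\,\mathsf y(\lambda_j,s)$, and $f_j=\sqrt{m_j}\,\mathsf f(\lambda_j,s)$. Because $e^{-\eta}<1$, inequality (11) gives $|f|\le\beta|y|$ once the sums are fine enough. So $B=fy^{\mathrm T}/|y|^2$ and $e=0$ are admissible controls.

Let $s=s_0-2\tau\cos\phi$ run from $s_0$ down to 0. By the first identity in (10), $y$ solves (7). Its starting point can be made arbitrarily close to $u_0$, and its final norm exceeds $R$ by a margin independent of $s_0$. By (8), starting exactly at $u_0$ moves the endpoint by at most $\kappa$ times the change in the starting point. For large $s_0$ the final norm therefore still exceeds $R$. $\square$

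**Lemma 5** *Let $M_a$ be finitely many $n\times n$ matrices of norm at most 1, where $n\ge2$, and let $\delta>0$. There are a finite set with a positive probability distribution $\nu$, a linear isometry $W:\mathbb R^n\to L^2(\nu)$, and stochastic matrices $P_a$ preserving $\nu$, such that $|W^*P_aW-M_a|\le\delta$ for every $a$.*

PROOF: Let $x$ be uniform on the sphere of radius $\sqrt n$, so that $E(xx^{\mathrm T})=I$. Partition the sphere into finitely many cells $s$ of positive measure $\nu(s)$, and pick a point $x_s$ in each. As the diameters of the cells shrink, $\Sigma=\sum_s\nu(s)x_sx_s^{\mathrm T}$ tends to $I$. The map $(Wy)(s)=x_s^{\mathrm T}\Sigma^{-1/2}y$ is an isometry.

For an orthogonal matrix $O$, put $P(s,s')=\Pr(O^{\mathrm T}x\in s'\mid x\in s)$. This matrix preserves $\nu$, and $W^*PW$ tends to $E(xx^{\mathrm T}O)=O$ as the cells shrink. By the singular value decomposition, each $M_a$ is a finite convex combination of orthogonal matrices. Take $P_a$ to be the same combination of the corresponding stochastic matrices. $\square$
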